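# On Sharp Efficiency Bounds for Affine Equivariant Medians and the MCD Estimator under Multivariate $t$ Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The transformation re-transformation (TR) spatial median, the TR co-ordinatewise median and the half-sample minimum covariance determinant (MCD) estimator are affine equivariant location estimators with 50% asymptotic breakdown point. For multivariate $t$ data, Dhar and Chaudhuri showed that both medians are asymptotically more efficient than the MCD estimator. Their argument requires the degrees of freedom $\nu$ to grow linearly with the dimension $d$. For the TR spatial median we remove this restriction and find the best constant. For all $d\ge2$ and $\nu>0$, its efficiency relative to the MCD estimator is at least $e^*$, the minimum of an explicit function of one variable. This bound is attained in dimension two. We prove that $1.09<e^*<1.1$, and numerically $e^*\approx1.0997$. For each $\nu\ge4$, we also find the exact infimum over $d\ge 2$ of the efficiency of either median. It follows that the TR co-ordinatewise median beats the MCD estimator for all $d\ge2$ when $\nu\ge16$, and that 16 cannot be replaced by 15.

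**Keywords and phrases:** Asymptotic relative efficiency, dispersive order, minimum covariance determinant, polynomial tails, spatial median.

## 1 Introduction

The spatial median and the vector of co-ordinatewise medians are two classical extensions of the univariate median. Neither is affine equivariant, but both become so under the transformation re-transformation (TR) procedure (see Chakraborty and Chaudhuri [6] and Chakraborty, Chaudhuri and Oja [7]). A natural competitor is the MCD estimator, which averages the half of the sample whose covariance matrix has the least determinant (see Rousseeuw and Leroy [14]). Its asymptotic normality is due to Butler, Davies and Jhun [4], and Cator and Lopuhaä [5] obtained it under weaker conditions. The three estimators share the same equivariance, asymptotic breakdown point and rate of convergence. This makes efficiency a natural basis for choosing among them.

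Dhar and Chaudhuri [10] proved that the TR spatial median is the most efficient of the three for Gaussian data, and that the MCD estimator is the least efficient. Their Theorem 2 extends this order to multivariate $t$ distributions with sufficiently light tails. For the spatial median it requires $\nu>(1+\sqrt2)d+2+\sqrt2$. Thus it covers no distribution with $\nu\le8$, and it covers a fixed $\nu$ in only finitely many dimensions. They examined the remaining range by plots in six dimensions. This range contains the heavy tails for which discarding half of the sample might be expected to pay.

Other work on the MCD estimator under $t$ distributions includes the numerical efficiencies of Croux and Haesbroeck [9] and the consistency factor of Barabesi et al. [2], both of which concern scatter. We know of no earlier improvement of Theorem 2 of [10].

In Section 2, we settle the comparison with the spatial median for all $d\ge2$ and $\nu>0$, with the best possible constant. For the co-ordinatewise median, we obtain a condition on $\nu$ that does not involve $d$. Section 3 contains some remarks, and the proofs are in Section 4.

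## 2 A sharp comparison of asymptotic efficiencies

Consider $n$ i.i.d. observations from the $t$-type density
$$\frac{\Gamma(k)(\det\Sigma)^{-1/2}}{\pi^{d/2}\Gamma(k-d/2)}\{1+(\mathbf x-\theta)^T\Sigma^{-1}(\mathbf x-\theta)\}^{-k},\qquad \mathbf x\in R^d,\quad k>d/2 .$$
It has $\nu=2k-d$ degrees of freedom. Throughout, we write
$$a=\nu/2,\qquad b=d/2,\qquad c(x)=\{\Gamma(x+1/2)/\Gamma(x)\}^2 ,$$
so that $k=a+b$. Let $Y=(\mathbf X-\theta)^T\Sigma^{-1}(\mathbf X-\theta)$, and let $q$ be the median of $Y$.

The asymptotic dispersion matrices of the TR spatial median, the TR co-ordinatewise median and the MCD estimator are $(\sigma_i^2/n)\Sigma$ for $i=1,2,3$, respectively, where
$$\sigma_1^2=\frac{b}{2c(a)c(b)},\qquad \sigma_2^2=\frac{\pi}{4c(a)},\qquad \sigma_3^2=\frac{d\,E[Y;\,Y\le q]}{4k^2\{E[Y/(1+Y);\,Y\le q]\}^2}. \tag{1}$$
These expressions come from [7], [6] and [4], and they are collected in the proof of Theorem 2 of [10]. That paper also shows that $\sigma_1^2<\sigma_2^2$ whenever $d\ge2$.

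Let $e(d,\nu)=\sigma_3^2/\sigma_1^2$ be the efficiency of the TR spatial median relative to the MCD estimator. For $d=2$ the integrals are elementary, and
$$e(2,\nu)=\frac{\pi\,c(a)\,(a2^{1/a}-1-a)}{2(1-a)(1-a+a2^{-1/a})^2}. \tag{2}$$
Here and below, removable singularities are filled in by continuity.

**Theorem 1:** *The function (2) attains its minimum $e^*$ over $\nu>0$, and $1.09<e^*<1.1$. For every $t$-type density with $d\ge2$ and $k>d/2$,*
$$\sigma_3^2\ \ge\ e^*\sigma_1^2\ >\ \sigma_1^2 ,$$
*and $e^*$ is the best possible constant. If $d\ge3$, then $\sigma_3^2>1.1\,\sigma_1^2$.*

Numerical minimization of (2) gives $e^*\approx1.0997$, at $\nu\approx0.59$.

To state the next result, let $V$ have the $\chi^2_\nu$ distribution, and put
$$L(\nu)=4\,(E\sqrt V)^2\;E[V^{-1};\,V\ge \text{median}(V)] .$$

**Theorem 2:** *Consider $t$-type densities with $d\ge2$.*

*(i) For every $\nu\ge4$,*
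$$\inf_{d\ge2}\frac{\sigma_3^2}{\sigma_1^2}=L(\nu),\qquad \inf_{d\ge2}\frac{\sigma_3^2}{\sigma_2^2}=\frac2\pi L(\nu).$$
*Both infima are the limits as $d\to\infty$, and neither is attained. Hence, for such $\nu$, we have $\sigma_2^2<\sigma_3^2$ for all $d\ge2$ if and only if $L(\nu)\ge\pi/2$.*

*(ii) If $\nu\ge16$, that is, $k\ge d/2+8$, then $\sigma_1^2<\sigma_2^2<\sigma_3^2$. For $d=2$, it suffices that $\nu\ge5$. If $\nu=15$, then $\sigma_3^2<\sigma_2^2$ for all sufficiently large $d$.*

*(iii) For all $d\ge 2$ and $\nu>0$, we have $\sigma_3^2>0.7\,\sigma_2^2$. The constant $0.7$ cannot be replaced by $0.72$.*

Part (ii) also corrects a slip in the technical report version of [10]. There, $\sigma_2^2<\sigma_3^2$ is asserted for
$$k>k_d=\frac{(d+1)\Gamma(d/2)}{2\sqrt d\,\Gamma(d/2)-\sqrt{2\pi}\,\Gamma((d+1)/2)}.$$
Since $k_d=O(\sqrt d)$, this would include $\nu=15$ for large $d$. Solving the last inequality of their proof actually gives $k>\sqrt d\,k_d$. That condition forces $\nu>11$ when $d=2$ and $\nu>18$ when $d\ge3$, so part (ii) contains the whole range covered by their argument.

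Table 1 illustrates the two theorems. It is not used in the proofs.

**Table 1:** Numerical values of the efficiency of the TR spatial median relative to the MCD estimator.

| $\nu$ | 0.6 | 1 | 2 | 4 | 15 | 16 |
|---|---|---|---|---|---|---|
| $d=2$ | 1.100 | 1.280 | 1.906 | 2.776 | 4.204 | 4.252 |
| $d\to\infty$ | 1.245 | 1.126 | 1.190 | 1.320 | 1.564 | 1.575 |

## 3 Some concluding remarks

The assumption $d\ge2$ in Theorem 1 appears to be necessary. For $d=1$ and $\nu=0.44$, a numerical evaluation of (1) gives $\sigma_3^2/\sigma_1^2\approx0.997$.

As noted in Section 5 of [10], the regression analogues of the three estimators have asymptotic dispersion matrices $\sigma_i^2\,\Sigma\otimes(E\mathbf x\mathbf x^T)^{-1}$, where $\mathbf x$ is the vector of regressors. Whenever these formulas apply and the errors are of $t$-type, Theorems 1 and 2 therefore also compare TR median regression with multivariate least trimmed squares.

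Our results concern the raw MCD estimator based on half of the sample. They make no claim about reweighted versions or other subsample sizes.

## 4 Appendix: Proofs

For $\nu\ge4$, we compare dimension $d$ with the limit $d\to\infty$ by a rearrangement argument (Lemmas 1–3). For $\nu\le4$, we compare $Y$ with a shifted Pareto law. Concavity in $a$ then reduces the problem to a few inequalities in one variable (Lemmas 4–7).

Put $u=1/b$, and define
$$\omega(x)=\{\Gamma(x+1)/\Gamma(x+1/2)\}^2,\qquad \rho=b/c(b)=\omega(b)/b .$$
Note that $c(x)=x^2/\omega(x)=\omega(x-1/2)$. We use three known results.

* **(A)** If $X$ has a log-concave density and $Z$ is independent of $X$, then any two quantiles of $X+Z$ are at least as far apart as the corresponding quantiles of $X$ (Lewis and Thompson [13]).
* **(B)** The function $\omega(x)-x$ is convex and decreasing on $(-1/2,\infty)$ (Elezović, Giordano and Pečarić [11, Theorem 1]). By Stirling's formula, its limit at infinity is $1/4$.
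* **(C)** The median of the gamma law with shape $a$ and unit scale exceeds $a-1/3$ (Chen and Rubin [8]).

By (B), the function $c$ is convex, $c(a)>a-1/4$, and
$$1<\rho\le1+(4/\pi-1)u\quad(b\ge1),\qquad \rho\le1+0.2672u\quad(b\ge3/2). \tag{3}$$
Numerical values of the gamma function and of chi-square medians are the standard tabulated ones (see [1]).

The density of $Y$ is $\varphi(y)=y^{b-1}(1+y)^{-k}/B(a,b)$. It satisfies
$$\{y\varphi(y)\}'=\Big(b-\frac{ky}{1+y}\Big)\varphi(y),\qquad \{y(1+y)\varphi(y)\}'=\{b+(1-a)y\}\varphi(y). \tag{4}$$
Let $M=E[Y;Y\le q]$ and $\eta=\eta(a,b)=2q\varphi(q)$. The first identity in (4) gives
$$0<2ku\,E[Y/(1+Y);Y\le q]=1-\eta u. \tag{5}$$
Hence, by (1),
$$e(d,\nu)=\frac{4c(a)\,uM}{\rho\,(1-\eta u)^2},\qquad \frac{\sigma_3^2}{\sigma_2^2}=\frac2\pi\,\rho\,e(d,\nu). \tag{6}$$

We may write $Y=G_b/G_a$, where the numerator and the denominator are independent gamma variables with the indicated shapes and unit scale. Define $m_t$ by $P(G_a\ge m_t)=t$, and put
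$$J(\beta)=E[G_a^{-1};G_a\ge m_\beta]=\int_0^\beta\frac{dt}{m_t}.$$
Then $L(\nu)=4c(a)J(1/2)$.

**Lemma 1:** *The function $\eta(a,b)$ is nondecreasing in each argument, with $\eta(a,1)=a(1-2^{-1/a})$ and $\eta(1,b)=b(1-2^{-1/b})$. For $t<\beta$, the ratio $m_\beta/m_t$ is nondecreasing in $a$.*

**Proof of Lemma 1:** Both $\log G_a$ and $\log Y$ have log-concave densities. If $a'<a$, then $G_{a'}$ is distributed as $G_a$ times an independent beta variable. So lowering a shape parameter adds an independent term to these logarithms, and (A) applies. This proves the last claim.

It also proves the first claim, since $2/\eta$ is the derivative at $1/2$ of the quantile function of $\log Y$. The two formulas follow from $P(Y>y)=(1+y)^{-a}$ for $b=1$, and $P(Y\le y)=\{y/(1+y)\}^b$ for $a=1$. □

**Lemma 2:** *For every $\nu>0$, $e(d,\nu)\to L(\nu)$ as $d\to\infty$. For $\nu\ge4$ and $d\ge2$,*
$$\rho\,e(d,\nu)\ge2^{2u/5}L(\nu)\qquad\text{and}\qquad e(d,\nu)>L(\nu).$$

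**Proof of Lemma 2:** As $b\to\infty$, $uY$ converges in distribution to $1/G_a$. Bounded convergence of the quantile functions on $(0,1/2]$ gives $uM\to J(1/2)$. The density of $\log Y$ is bounded by the maximum of the density of $\log G_a$, so $\eta u\to0$. The limit now follows from (3) and (6).

Next, let $a\ge2$. Let $D=\{G_{b+1}\le qG_a\}$, with $G_{b+1}$ independent of $G_a$, and let $\beta=P(D)$. The density of $G_{b+1}/G_a$ is $ku\,y\varphi(y)/(1+y)$. Thus (5) and Lemma 1 give
$$2\beta=1-\eta u\le 1-\eta(1,b)u=2^{-u}.$$
Size-biasing $G_b$ gives $uM=E[G_a^{-1};D]$. As in the Neyman–Pearson lemma, among events of probability $\beta$ this expectation is least for $\{G_a\ge m_\beta\}$. Therefore $uM\ge J(\beta)$.

For $t\le1/2$, consider
$$\frac{J(t)}{tJ'(t)}=\frac1t\int_0^t\frac{m_t}{m_v}\,dv .$$
By Lemma 1, this is at least its value at $a=2$. When $a=2$, we have $t=(1+m_t)\exp(-m_t)$ and $J(t)=\exp(-m_t)$. That value is therefore $m_t/(1+m_t)$, which exceeds $5/8$ by (C).

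Integrating $J'(t)/J(t)\le8/(5t)$ from $\beta$ to $1/2$ gives $J(\beta)\ge(2\beta)^{8/5}J(1/2)$. By (6),
$$\rho\,e(d,\nu)\ge(2\beta)^{-2/5}L(\nu)\ge2^{2u/5}L(\nu).$$
Finally, $2^{2u/5}>1+0.277u>\rho$ by (3). □

**Lemma 3:** *We have $L(\nu)>1.18$ for $\nu\ge4$, $L(\nu)>1.29$ for $\nu\ge5$, and $L(\nu)>1.572$ for $\nu\ge16$. Also, $L(15)<1.566$ and $L(1)<1.127$.*

**Proof of Lemma 3:** Let $g$ be the density of $G_a$, and let $m=m_{1/2}$. For $a\ne1$, integration by parts gives
$$L(\nu)=\frac{2c(a)\{1-2g(m)\}}{a-1}. \tag{7}$$
Suppose that $y=a-1\ge1$. As $g$ decreases on $[y,\infty)$, (C) gives $g(m)<g(y+2/3)$. We use the bounds
$$\Gamma(y+1)\ge\sqrt{2\pi y}\;y^y\exp\Big(-y+\frac1{12y+1}\Big),\qquad \log(1+x)\le x-\frac{3x^2}{6+4x}\quad(x\ge0).$$
With $x=2/(3y)$, they yield
$$\frac1{2\pi g(m)^2}>y\exp\Big(\frac4{9y+4}+\frac2{12y+1}\Big)>y+\frac{4y}{9y+4}+\frac{2y}{12y+1}>y+r,$$
where we may take $r=0.46$ for $y\ge1$ and $r=0.58$ for $y\ge7$. Since $c(a)>y+3/4$,
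$$L(\nu)>\Lambda_r(y):=2\Big(1+\frac3{4y}\Big)\Big(1-\sqrt{\frac2{\pi(y+r)}}\Big).$$
The logarithmic derivative of $\Lambda_r$ is
$$\frac1{(y+r)\{\sqrt{2\pi(y+r)}-2\}}-\frac{3}{4y(y+3/4)}.$$
It is positive for $y\ge1$, because $r<3/4$ and $2\pi(y+r)<(2+4y/3)^2$. The three lower bounds follow from $\Lambda_{0.46}(1)>1.18$, $\Lambda_{0.46}(1.5)>1.29$ and $\Lambda_{0.58}(7)>1.572$.

For $\nu=15$, we have $m=7.169\ldots$, so $g(m)>g(7.18)>0.1494$. Also, $c(7.5)<7.2544$. For $\nu=1$, we have $m=0.22746\ldots$, $g(m)<0.9424$ and $c(1/2)=1/\pi$. Substitution in (7) gives the two upper bounds. □

We turn to heavy tails. Define
$$p(a,b)=\Big\{\frac{\Gamma(a+b)}{\Gamma(b)}\Big\}^{1/a},\qquad s=\frac{a+b}{1+a},\qquad z=\Big\{\frac2{aB(a,b)}\Big\}^{1/a}=2^{1/a}\,\frac{p(a,b)}{p(a,1)} .$$

**Lemma 4:** *Let $b\ge1$. Then*
$$2M\ge\frac{az-2b}{1-a}+s\quad(a>0),\qquad \eta\ge a\Big(1-\frac s{z-s+1}\Big)\quad(0<a\le1).$$

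**Proof of Lemma 4:** The weighted arithmetic-geometric mean inequality gives $y^{b-1}(y+s)^{a+1}\le(1+y)^{a+b}$. Hence $\varphi(y)\le(y+s)^{-a-1}/B(a,b)$. Define $Q(v)$ by $P(Y>Q(v))=v$. Integrating the bound on $\varphi$, we get
$$Q(v)\le Q_0(v):=z(2v)^{-1/a}-s .$$

Put $H(v)=Q(1+Q)\varphi(Q)$ and $H_0(v)=av\{Q_0(v)-s+1\}$. By (4) and direct differentiation,
$$H'=-b-(1-a)Q,\qquad H_0'=-b-(1-a)Q_0 .$$
As $v\to0$, we have $v=Q^{-a}\{1+O(1/Q)\}/\{aB(a,b)\}$. It follows that $Q_0-Q=O(1)$, and that both $H$ and $H_0$ equal $avQ+O(v)$. Thus $H-H_0\to0$, and
$$H(1/2)=\frac a2(z-2s+1)+(1-a)\Delta,\qquad \Delta=\int_0^{1/2}(Q_0-Q)\,dv\ge0 .$$

Integrating the second identity in (4) over $(0,q)$ gives $H(1/2)=b/2+(1-a)M$. Since $2as-a=b-(1-a)s$, the first inequality follows for $a\ne1$, and then for $a=1$ by continuity. The second follows from $\eta=2H(1/2)/(1+q)$ and $q\le z-s$. □

Let $\psi=\Gamma'/\Gamma$, so that $p(0,b)=\exp\psi(b)$. Since $p(1,b)=b$, we may define the chord slope $\tau$ by
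$$p(a,b)=b-(1-a)\tau(a,b).$$
The first part of the next lemma rests on an integral representation of a kind that is well known for $b=1$ (see Berg [3]). The second part is a bound of the type introduced by Kershaw [12].

**Lemma 5:** *For $b\ge1$, the function $p(a,b)$ is concave in $a\ge0$, so $\tau(a,b)$ is nonincreasing in $a$. If $b\ge3/2$, $0\le t\le1/2$ and $a\ge t$, then*
$$\tau(a,b)\le\frac12-\frac{(1+t)u}{24}.$$

**Proof of Lemma 5:** Let $h(a)=\log p(a,b)=\int_0^1\psi(b+av)\,dv$. The series for $\psi'$ gives
$$h'(a)=\sum_{i\ge0}\int_0^1\frac{v\,dv}{(b+i+av)^2}=\int_b^\infty\frac{\xi(y)\,dy}{(y+a)^2},\qquad \xi(y)=\frac{\#\{i\ge0:b+i\le y\}}{y}\le1 .$$
After the substitution $w=1/(y+a)$, we have $h'=\int_0^\infty\tilde\xi(w)\,dw$ and $-h''=2\int_0^\infty w\tilde\xi(w)\,dw$, with $0\le\tilde\xi\le1$. Given the first integral, the second is least when $\tilde\xi$ is the indicator of $[0,h']$. Hence $-h''\ge(h')^2$, and $p$ is concave.

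It now suffices to prove the bound for $a=t\le1/2$, and by continuity we may assume that $a>0$. Put $y=b-(1-a)/2$, so that $y\ge1$ and $y+1/4\le b$. Gauss's integral for $\psi$ gives
$$\log\frac{p(a,b)}y=\int_0^\infty\exp(-yv)\Big\{1-\frac{\sinh(av/2)}{a\sinh(v/2)}\Big\}\frac{dv}v .$$
Comparing power series shows that $a^{-1}\sinh(ax)\le x+a^2(\sinh x-x)$ for $x\ge0$. Therefore $\log(p/y)\ge(1-a^2)\delta(y)$, where
$$\delta(y)=\int_0^\infty\exp(-yv)\Big\{1-\frac{v/2}{\sinh(v/2)}\Big\}\frac{dv}v=\psi(y+1/2)-\log y .$$

For $y\ge1$,
$$\delta(y)-\delta(y+1)=\log\Big(1+\frac1y\Big)-\frac2{2y+1}\ge\frac2{3(2y+1)^3}\ge\frac1{6y(4y+1)}-\frac1{6(y+1)(4y+5)} .$$
The last step is equivalent to $24y^3+8y^2-18y-5\ge0$. Summing over $y,y+1,\ldots$ gives $\delta(y)\ge1/\{6y(4y+1)\}\ge u/(24y)$. Thus $p(a,b)\ge y+(1-a^2)u/24$, which is the required bound. □

**Lemma 6:** *For $b\ge3/2$, we have $\eta\ge\eta_0(a)$, where*
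$$\eta_0(a)=a-a(0.85+0.07a)2^{-1/a}\ \text{ on }(0,1],\qquad \eta_0(a)=a-a2^{-1/a}\ \text{ on }[1,2].$$
*Either expression may be used at $a=1$, and each is concave in $a$.*

**Proof of Lemma 6:** Concavity holds because $a2^{-1/a}$ and $a^22^{-1/a}$ are convex. The bound on $[1,2]$ is contained in Lemma 1.

For $a\le1$, Lemma 1 allows us to take $b=3/2$. Lemma 5 with $t=0$ gives $p(a,3/2)\ge(37+17a)/36$. Since $\tau(a,1)\ge\tau(1,1)=\psi(2)>19/45$, we also have $p(a,1)\le(26+19a)/45$. Moreover, $2^{-1/a}<0.55a$. Hence
$$2^{-1/a}(z-s+1)\ge\frac{5(37+17a)}{4(26+19a)}-\frac{0.55a}{2(1+a)}.$$
By Lemma 4, it suffices to show that $0.85+0.07a$ times the right side is at least $s=(3+2a)/(2+2a)$. After multiplication by $4(1+a)(26+19a)$, this becomes
$$1.25+0.14a-4.617a^2+4.487a^3\ge0 .$$
It holds because $1.25+2a^3+2a^3\ge3\cdot5^{1/3}a^2\ge5a^2$. □

Now put
$$W=\frac{a2^{1/a}}{p(a,1)},\qquad j=\frac{W-2}{1-a}+\frac1{1+a},\qquad L_0(a)=2c(a)\,j .$$
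We also need the function
$$F(x)=\frac{2^x-2}{x-1}=2\log2\int_0^12^{v(x-1)}\,dv .$$
Its second derivative is increasing. At $x=\frac12,\,1,\,2,\,\frac52,\,\frac{10}3,\,4$, the values of $F''$ exceed
$$0.171,\quad0.222,\quad0.376,\quad0.493,\quad0.780,\quad1.134. \tag{8}$$

We shall twice use the following test. If $R''\ge\mu$ on an interval containing $x_0$, then on that interval
$$R(x)\ge R(x_0)+R'(x_0)(x-x_0)+\mu(x-x_0)^2/2 . \tag{9}$$
For $\mu>0$, the right side is positive if $R'(x_0)^2<2\mu R(x_0)$. For $\mu<0$, it is positive if it is positive at both ends of the interval. The function values and derivatives at $x_0$ in Tables 2 and 4 have errors below $10^{-4}$, which is accurate enough for every test.

**Lemma 7:** *On each interval $I$ in Table 2, we have $L_0(a)>\ell(a)$.*

**Table 2:** Linear minorants of $L_0$ and the data that verify them.

| $I$ | $\ell(a)=\ell_0+\ell_1a$ | $\kappa$ | $\omega_0+\omega_1a$ | $x_0$ | $R(x_0)$ | $R'(x_0)$ | $\mu$ |
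|---|---|---|---|---|---|---|---|
| $(0,0.3]$ | $1.9-2.22a$ | 0.5676 | $0.3184+0.92a$ | 3.5 | 0.0134 | −0.0108 | 0.4 |
| $[0.3,0.4]$ | $1.497-0.92a$ | 0.5693 | $0.3089+0.9513a$ | 2.85 | 0.0030 | −0.0091 | 0.2 |
| $[0.4,0.5]$ | $1.237-0.27a$ | 0.5708 | $0.3054+0.96a$ | 2.25 | 0.0148 | −0.0058 | 0.1 |
| $[0.5,1]$ | $1.102$ | 0.5773 | $0.2976+0.9757a$ | 1.75 | 0.0030 | −0.0061 | −0.01 |
| $[1,2]$ | $1.042+0.06a$ | 0.5858 | $0.283+0.9903a$ | 0.75 | 0.0131 | 0.0085 | −0.31 |

**Proof of Lemma 7:** At $a=0,\,0.3,\,0.4,\,0.5,\,1,\,2$, the values of $\omega$ to six decimals are
$$0.318310,\quad0.594242,\quad0.689369,\quad0.785398,\quad1.273240,\quad2.263537 .$$
As $\omega$ is convex, $\omega(a)\le\omega_0+\omega_1a$ on $I$.

Let $\kappa_a=1-\tau(a,1)$. By Lemma 5 it is nondecreasing in $a$, and $\kappa_0=p(0,1)>0$. At the five right endpoints, its values to six decimals are
$$0.567528,\quad0.569226,\quad0.570796,\quad0.577216,\quad0.585786 .$$
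Hence $0<\kappa_a\le\kappa$ on $I$.

With $x=1/a$, we have $x\,p(a,1)=1+\kappa_a(x-1)$, and so
$$L_0(a)=\frac2{x\,\omega(a)}\Big\{\frac{F(x)-2\kappa_a}{1+\kappa_a(x-1)}+\frac1{1+x}\Big\}.$$
The first fraction in braces decreases in $\kappa_a$, since its derivative is $-2^x/\{1+\kappa_a(x-1)\}^2$. It therefore suffices to show that
$$R(x)=F(x)-2\kappa+\{1+\kappa(x-1)\}\Big\{\frac1{1+x}-\frac{(\ell_0+\ell_1/x)(\omega_0x+\omega_1)}2\Big\}$$
is positive for $1/x\in I$. We have
$$R''(x)=F''(x)-\frac{2(2\kappa-1)}{(1+x)^3}-\ell_0\kappa\omega_0-\frac{\ell_1(1-\kappa)\omega_1}{x^3}.$$
Drop the last term when $\ell_1\le0$. What remains is increasing in $x$. Evaluating it at the smallest $x$ with the help of (8) gives $R''\ge\mu$. In each row of Table 2, the right side of (9) is then positive for $1/x\in I$. □

**Proof of Theorem 1:** For $a\ge2$ and $d\ge2$, Lemmas 2 and 3 give $e(d,\nu)>1.18$. So let $a\le2$.

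*The case $d\ge3$.* Here $0<u\le2/3$. Fix an interval $I$ of Table 2, and let $t$ be the smaller of $1/2$ and the left endpoint of $I$. Since $az=Wp(a,b)$, Lemma 4 gives
$$2uM\ge j-\Big\{W\tau(a,b)-\frac a{1+a}\Big\}u .$$
As $W>0$, we may replace $\tau$ by its bound from Lemma 5. We then substitute $W=(1-a)j+(1+3a)/(1+a)$, and use $(1+3a)/(1+a)\ge(1+3t)/(1+t)$. For $a\in I$, this yields
$$4c(a)\,uM\ge L_0(a)A-c(a)\Big\{u-\frac{(1+3t)u^2}{12}\Big\}, \tag{10}$$
where
$$A=1-(1-a)\Big\{\frac u2-\frac{(1+t)u^2}{24}\Big\}>0 .$$

Put $T=\ell(a)A$ on the first four intervals, and $T=\ell(a)+1.1(A-1)$ on $[1,2]$. On $[1,2]$ we have $A\ge1$ and $\ell\ge1.1$, so Lemma 7 gives $L_0A\ge T$ in all five cases. By (3), (5), (6), (10) and Lemma 6, the inequality $e(d,\nu)>1.1$ will follow from the positivity of
$$\Psi(a,u)=T-c(a)\Big\{u-\frac{(1+3t)u^2}{12}\Big\}-1.1\,(1+0.2672u)\{1-\eta_0(a)u\}^2 .$$

For fixed $u$, the function $\Psi$ is concave in $a$ on $I$. Indeed, $T$ is either linear or the product of a nonincreasing and an increasing linear function. Also, $c$ is convex, and $\{1-\eta_0u\}^2$ is the square of a positive convex function. It is therefore enough to check the endpoints of $I$, with $c(0)=\eta_0(0)=0$.

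At each endpoint, $\Psi$ is a polynomial of degree at most three in $u$. We expand it using $c(a)=a^2/\omega(a)$ and the values of $\omega$ listed above. Table 3 gives lower bounds for its coefficients.

**Table 3:** Lower bounds for the coefficients of $\Psi(a,u)$ and for its minimum over $0\le u\le2/3$.

| $I$ | $a$ | $1$ | $u$ | $u^2$ | $u^3$ | minimum |
|---|---|---|---|---|---|---|
| $(0,0.3]$ | 0 | 0.800 | −1.2440 | 0.0791 | 0 | 0.005 |
| | 0.3 | 0.134 | −0.2744 | 0.1270 | −0.0221 | 0.0009 |
| $[0.3,0.4]$ | 0.3 | 0.121 | −0.2698 | 0.1487 | −0.0221 | 0.0006 |
| | 0.4 | 0.029 | −0.1214 | 0.1464 | −0.0336 | 0.0006 |
| $[0.4,0.5]$ | 0.4 | 0.029 | −0.1214 | 0.1550 | −0.0336 | 0.002 |
| | 0.5 | 0.002 | −0.0312 | 0.1526 | −0.0446 | 0.0003 |
| $[0.5,1]$ | 0.5 | 0.002 | −0.0312 | 0.1628 | −0.0446 | 0.0004 |
| | 1 | 0.002 | 0.1086 | 0.1602 | −0.0858 | 0.002 |
| $[1,2]$ | 1 | 0.002 | 0.0206 | 0.1825 | −0.0735 | 0.002 |
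| | 2 | 0.062 | −0.2224 | 0.2662 | −0.1009 | 0.002 |

All ten tabulated polynomials are convex on $[0,2/3]$. Those in rows 1, 2, 3 and 10 decrease on this interval, and those in rows 8 and 9 increase. Those in rows 4, 5, 6 and 7 have their minima near $u=0.501$, $0.461$, $0.107$ and $0.100$, as one finds by solving a quadratic equation. This gives the last column. Hence $e(d,\nu)>1.1$ for all $d\ge3$ and $\nu>0$.

*The case $d=2$.* With $x=1/a\ge1/2$ and $f(x)=x-1+2^{-x}$, formula (2) reads
$$e(2,\nu)=\frac{\pi\{F(x)-1\}}{2\,\omega(1/x)\,f(x)^2}. \tag{11}$$
On each range of $x$ in Table 4, we have $\omega(a)\le\omega_0+\omega_1a$ and $0<f(x)\le f_0+f_1x$. These bounds follow from convexity and the endpoint values, except that the last bound on $f$ uses $2^{-x}\le1/16$.

**Table 4:** Verification for $d=2$.

| range of $x$ | $\omega_0+\omega_1a$ | $f_0+f_1x$ | $x_0$ | $K(x_0)$ | $K'(x_0)$ | $\mu$ |
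|---|---|---|---|---|---|---|
| $[1/2,2]$ | $0.29+a$ | $-0.14+0.7x$ | 1.25 | 0.1050 | 0.0013 | −0.25 |
| $[2,10/3]$ | $0.3075+0.956a$ | $-0.524+0.887x$ | 3 | 0.0155 | −0.0382 | −0.01 |
| $[10/3,4]$ | $0.3184+0.92a$ | $-0.717+0.945x$ | 3.5 | 0.0184 | 0.0214 | 0.3 |
| $[4,\infty)$ | $0.3184+0.92a$ | $-0.9375+x$ | 4 | 0.0972 | 0.1844 | 0.6 |

Define
$$K(x)=F(x)-1-0.694\,(\omega_0+\omega_1/x)(f_0+f_1x)^2 .$$
Its second derivative $K''(x)=F''(x)-1.388(\omega_0f_1^2+\omega_1f_0^2/x^3)$ is increasing. By (8), it is at least the tabulated $\mu$. Applying (9) to $K$ shows that $K>0$ on each range. Thus $e(2,\nu)>0.347\pi>1.09$.

On the other hand, take $a=0.29$. From $\Gamma(1.29)\approx0.8990416$ and $\Gamma(1.79)\approx0.9287675$, we get $\omega(a)>0.58478$. Also, $F(x)-1<2.64146$ and $f(x)>2.53989$. Hence (11) gives $e(2,0.58)<1.0999$.

The function $e(2,\nu)$ is continuous, tends to infinity as $\nu\to0$ by (11), and exceeds $1.18$ for $\nu\ge4$. It therefore attains a minimum $e^*\in(1.09,1.1)$. Since $e(d,\nu)>1.1$ for $d\ge3$, this is also the minimum over all $d\ge2$ and $\nu>0$. □

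**Proof of Theorem 2:** Part (i) follows from Lemma 2 and (6), because $\rho>1$ and $\rho\to1$ as $d\to\infty$.

For part (ii), recall that $\sigma_1^2<\sigma_2^2$. If $\nu\ge16$, Lemma 3 gives $L(\nu)>1.572>\pi/2$, and part (i) applies. If $d=2$ and $\nu\ge5$, Lemmas 2 and 3 give $\rho\,e(2,\nu)>2^{2/5}\times1.29>\pi/2$, so $\sigma_2^2<\sigma_3^2$ by (6). If $\nu=15$, then $\sigma_3^2/\sigma_2^2\to2L(15)/\pi<1$ as $d\to\infty$.

For part (iii), Theorem 1 and (6) give $\sigma_3^2/\sigma_2^2>2.2/\pi>0.7$ when $d\ge3$. When $d=2$, we have $\rho=4/\pi$, and they give $\sigma_3^2/\sigma_2^2>8(1.09)/\pi^2>0.7$. Finally, for $\nu=1$, Lemmas 2 and 3 show that this ratio tends to $2L(1)/\pi<0.72$ as $d\to\infty$. □

## References

[1] Abramowitz, M. and Stegun, I. A. (1964) *Handbook of Mathematical Functions*, National Bureau of Standards, Washington.

[2] Barabesi, L., Cerioli, A., García-Escudero, L. A. and Mayo-Iscar, A. (2023) Consistency factor for the MCD estimator at the Student-$t$ distribution, *Statistics and Computing* **33**, article 132.

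[3] Berg, C. (2004) Integral representation of some functions related to the Gamma function, *Mediterranean Journal of Mathematics* **1**, 433–439.

[4] Butler, R. W., Davies, P. L. and Jhun, M. (1993) Asymptotics for the minimum covariance determinant estimator, *The Annals of Statistics* **21**, 1385–1400.

[5] Cator, E. A. and Lopuhaä, H. P. (2010) Asymptotic expansion of the minimum covariance determinant estimators, *Journal of Multivariate Analysis* **101**, 2372–2388.

[6] Chakraborty, B. and Chaudhuri, P. (1998) On an adaptive transformation-retransformation estimate of multivariate location, *Journal of the Royal Statistical Society, Series B* **60**, 145–157.

[7] Chakraborty, B., Chaudhuri, P. and Oja, H. (1998) Operating transformation retransformation on spatial median and angle test, *Statistica Sinica* **8**, 767–784.

[8] Chen, J. and Rubin, H. (1986) Bounds for the difference between median and mean of gamma and Poisson distributions, *Statistics and Probability Letters* **4**, 281–283.

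[9] Croux, C. and Haesbroeck, G. (1999) Influence function and efficiency of the minimum covariance determinant scatter matrix estimator, *Journal of Multivariate Analysis* **71**, 161–190.

[10] Dhar, S. S. and Chaudhuri, P. On statistical efficiency of robust estimators of multivariate location, Technical report, Stat-Math Unit, Indian Statistical Institute, Calcutta.

[11] Elezović, N., Giordano, C. and Pečarić, J. (2000) The best bounds in Gautschi's inequality, *Mathematical Inequalities and Applications* **3**, 239–252.

[12] Kershaw, D. (1983) Some extensions of W. Gautschi's inequalities for the gamma function, *Mathematics of Computation* **41**, 607–611.

[13] Lewis, T. and Thompson, J. W. (1981) Dispersive distributions, and the connection between dispersivity and strong unimodality, *Journal of Applied Probability* **18**, 76–90.

[14] Rousseeuw, P. J. and Leroy, A. M. (1987) *Robust Regression and Outlier Detection*, John Wiley & Sons, New York.
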